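# On Learning the Hessian from Noisy Winners in Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the winners of $(1,\lambda)$-selection reveal about a positive quadratic landscape when evaluations carry additive noise of unknown law. Without noise, Shir and Yehudayoff showed that the winners' covariance aligns with the inverse Hessian as $\lambda\to\infty$. We prove that this relation survives exactly when the noise obeys Gnedenko's law of large numbers for minima. It fails already for Laplace noise. The Hessian can nevertheless always be recovered. For every $\lambda\ge2$ and every noise law, the objective function is, up to scale and an additive constant, the only solution of an explicit linear system built from the first four moments of the winner. Three moments do not suffice in general, whatever the population-size. At a fixed signal strength, a linear iteration started from the empirical covariance reaches accuracy $\epsilon$ in dimension $n$ from $O(n^2/\epsilon^2)$ winners. This order is optimal, even for a learner that knows the noise law and sees every evaluation.

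## 1 Introduction

Evolution Strategies (ESs) sample Gaussian mutations, rank them, and keep the best. The covariance of the retained points has long been read as an estimate of the inverse Hessian, a view associated with Rudolph's work on correlated mutations [17]. It has been used to extract Hessians in laboratory experiments [18], where rankings come from noisy measurements and the law of the noise is seldom known.

The rigorous support for this view concerns exact evaluations. Akimoto [1] and Beyer [3] treated natural-gradient updates with large populations, Glasmachers and Krause [7] the Hessian Estimation ES, and Gissler [6] the CMA-ES. For the generic model, in which winners are passively collected around a fixed parent, Shir and Yehudayoff proved the inverse relation in the limit of a large population, first at the optimum [19] and then at any sampling point [20].

Work on noise has pursued other questions. Arnold and Beyer [2] derived progress rates under Cauchy noise, and Hoy, Wang and Pan [9] computed the moments of a value-weighted update on quadratics. It is also known that the tail of the noise decides whether the apparently best candidate is truly good [11, 12]. In statistics, Brillinger [4] showed that a *linear* function of a Gaussian vector can be recovered through an unknown link, and higher-order Stein identities extend this to several linear functions [22]. For a *quadratic* function, Nichani, Damian and Lee [13] obtained an approximate counterpart, which is accurate when the dimension is large and the spectrum is flat.

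The current study adds arbitrary noise to the model of [20]. We determine the noise laws for which the inverse relation persists (Theorem 1). We then find an exact relation that holds for every noise law, spectrum, sampling point and population-size $\lambda\ge2$. It determines the Hessian from four moments of the winner, and four cannot be lowered to three (Theorem 2). It also yields an estimator whose sample size is optimal in the dimension and the accuracy (Theorem 3). The contribution is theoretical: the sampling bound is polynomial in the remaining parameters, but its exponents are large, and we report no simulations.

Section 2 sets up the model. Section 3 treats the inverse relation, Section 4 the exact relation, and Section 5 the sampling bounds. Section 6 discusses the results and proposes a further question.

## 2 Statistical Learning under Noise

Our *research question* is:

> If the offspring are ranked by noisy values, and nothing is known about the noise, which statistics of the winners still determine the landscape Hessian?

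### 2.1 The Model

Let $n,\lambda\ge2$, and place the parent at the origin of $\mathbb R^n$. The objective function is
$$J(x)=(x-x^*)^T\mathcal H(x-x^*)=x^T\mathcal Hx+b^Tx+J(0),$$
where $\mathcal H$ is positive definite with eigenvalues $\Delta_1\ge\dots\ge\Delta_n$. The offspring $z_1,\dots,z_\lambda$ are copies of $z\sim\mathcal N(0,\mathbf I)$. The errors $\xi_1,\dots,\xi_\lambda$ are copies of a real random variable $\xi$ with an **arbitrary** distribution function $G$. All these variables are independent. The *winner* $y$ is the offspring that minimizes $J(z_k)+\xi_k$, and the learner sees only independent copies of $y$.

Scaling $J$ and $\xi$ by the same positive factor leaves $y$ unchanged, so $\mathcal H$ can be learned only up to scale. Table 1 lists our notation. We write $|\cdot|$ for Euclidean and Frobenius norms, and $u\wedge v=uv^T-vu^T$.

| Term | Notation |
|---|---|
| winner's expectation and covariance | $\mathcal E,\ \mathcal C$ |
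| variance of the true values | $\sigma^2=\operatorname{Var}J(z)=2\lvert\mathcal H\rvert^2+\lvert b\rvert^2$ |
| normalized objective | $\bar J=(J-\mathbb EJ(z))/\sigma$ |
| selection intensity | $\iota=(\mathbb EJ(z)-\mathbb EJ(y))/\sigma$ |
| curvature beyond the top eigenvalue | $\tau=(\Delta_2^2+\dots+\Delta_n^2)^{1/2}/\sigma\le1/\sqrt2$ |
| inverse signal strength | $\Gamma=\lambda/(\iota\tau)$ |

*Table 1: Nomenclature.*

### 2.2 Previous Results: Exact Evaluations

Two facts are known for $\xi=0$:

1. If $x^*=0$, then $\mathcal C\mathcal H=\mathcal H\mathcal C$ for every $\lambda$ [19].
2. For every $x^*$, there are scalars $\alpha_\lambda>0$ with $\alpha_\lambda\mathcal C\mathcal H\to\mathbf I$ as $\lambda\to\infty$ [20].

We call the second statement the *inverse relation*.

### 2.3 The Winner's Density

The variable $J(z)$ has a density $f$ that is positive on $(0,\infty)$ and bounded by $1/(\sigma\tau)$; see Appendix A. So the distribution function $F$ of $J(z)+\xi$ is $1/(\sigma\tau)$-Lipschitz, and ties have probability zero. Let $\omega$ be the smallest noisy value among $\lambda-1$ offspring, and let $\phi$ be the density of $z$. An offspring at $x$ wins when $J(x)+\xi\le\omega$. Hence $y$ has density $g(J(x))\phi(x)$, where
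$$g(t)=\lambda\,\mathbb E\,G(\omega-t)=\lambda\,\mathbb E\,(1-F(t+\xi))^{\lambda-1}.\tag{1}$$

The function $g$ is non-increasing, is bounded by $\lambda$, and tends to $0$ at $+\infty$. It is Lipschitz with constant $K=\lambda^2/(\sigma\tau)$. Since $\mathbb Eg(J(z))=1$, we have $g(0)\ge1$. Thus $g$ is not constant on $(0,\infty)$, and $\sigma\iota=-\operatorname{Cov}(g(J(z)),J(z))>0$. For the same reason, the measure
$$d\nu=-g'(J(x))\,\phi(x)\,dx$$
is non-zero. Its density lies between $0$ and $K\phi$.

For a polynomial vector field $v$, put $\delta v(x)=x^Tv(x)-\operatorname{div}v(x)$. Since $\phi\,\delta v=-\operatorname{div}(\phi v)$, integration by parts gives Stein's identity in the form
$$\boxed{\ \mathbb E[\delta v(y)]=-\int\nabla J^Tv\;d\nu\ }\tag{2}$$

### 2.4 Gaussian Polynomials

We use three standard facts. Throughout, $c_1,c_2,\dots$ are absolute positive constants.

- **(G1)** If $U,V$ are vector-valued polynomials of degrees at most $k,l$, then $\mathbb E|U(z)|^2|V(z)|^2\le3^{k+l}\,\mathbb E|U(z)|^2\,\mathbb E|V(z)|^2$. This follows from the hypercontractive bound $\mathbb Ep^4\le9^{\deg p}(\mathbb Ep^2)^2$ [15] by the Cauchy–Schwarz and Minkowski inequalities.
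- **(G2)** If $v$ has degree at most $3$, then $\mathbb E(\delta v(z))^2\le\mathbb E|v(z)|^2+\mathbb E|\nabla v(z)|^2\le4\,\mathbb E|v(z)|^2$. The first inequality is in [14, §1.3], and the second follows by Hermite expansion.
- **(G3)** If $p\ge0$ is a non-zero polynomial of degree at most $4$, then $\Pr[p(z)\le t\,\mathbb Ep(z)]\le c_1t^{1/4}$ for all $t>0$ (Carbery and Wright [5]).

## 3 The Inverse Relation

Call the noise *light* if it is bounded from below, or if
$$\lim_{t\to-\infty}G(t-a)/G(t)=0\quad\text{for every }a>0.$$
By Gnedenko's theorem [8], this holds exactly when $\min_{k\le\lambda}\xi_k$, suitably centered, tends to zero in probability. We need only the following consequence of the definition. For all $a,\epsilon>0$ there is $t_0$ such that
$$G(t_0)>0\quad\text{and}\quad G(t-a)\le\epsilon G(t)\ \text{ for all }t\le t_0.\tag{3}$$

In this section, $r=\mathcal H^{1/2}(y-x^*)$ and $S=\mathbb E|r|^2=\mathbb EJ(y)\le\mathbb EJ(z)$. The density of $r$ is $g(|r|^2)\rho(r)$, where $\rho$ is a Gaussian density that does not depend on $\lambda$.

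**Light noise comes first.**

**Proposition 1.** *If the noise is light, then $(n/S)\,\mathcal C\mathcal H\to\mathbf I$ as $\lambda\to\infty$, for all $\mathcal H$ and $x^*$.*

*Proof.* We claim that $g(2a)=o(S)$ for every fixed $a>0$. Since $g$ is non-increasing,
$$S\ge g(a)\int_{|r|^2\le a}|r|^2\rho(r)\,dr,$$
so $g(a)=O(S)$. The density of $r$ is at most $\lambda\max\rho$, so a centered ball of volume $1/(2\lambda\max\rho)$ has probability at most $1/2$. Hence $S=\Omega(\lambda^{-2/n})$.

Fix $\epsilon>0$ and take $t_0$ from (3). When $\omega\le t_0+a$, we have $G(\omega-2a)\le\epsilon G(\omega-a)$. So (1) gives
$$g(2a)\le\epsilon g(a)+\lambda(1-F(t_0+a))^{\lambda-1}.$$
Here $F(t_0+a)\ge G(t_0)\Pr[J(z)\le a]>0$, so the last term is exponentially small in $\lambda$. As $\epsilon$ is arbitrary, the claim follows.

The rest adapts the localization argument of [20]. Given $\epsilon>0$, choose $a$ so that $|\rho(r)-\rho(0)|\le\epsilon\rho(r)$ on the ball $|r|^2\le2a$. Let $h$ be a polynomial with mean zero on every centered sphere. Then $h(r)g(|r|^2)\rho(0)$ integrates to zero over the ball, and therefore
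$$|\mathbb Eh(r)|\le\epsilon\,\mathbb E|h(r)|+g(2a)\int|h|\rho=\epsilon\,\mathbb E|h(r)|+o(S).$$
Taking $h=r_i$ gives $\mathbb Er=o(\sqrt S)$. Taking for $h$ the entries of $rr^T-|r|^2\mathbf I/n$ gives $\mathbb Err^T=(S/n)\mathbf I+o(S)$. Thus $(n/S)\mathcal H^{1/2}\mathcal C\mathcal H^{1/2}\to\mathbf I$, and we conjugate by $\mathcal H^{1/2}$. ∎

**Every other noise law breaks the relation.**

**Proposition 2.** *Suppose that the noise is not light, that $x^*=0$, and that $\Delta_1>\Delta_n$. Then the inverse relation fails.*

*Proof.* There are $a,c>0$ and $t_k\to-\infty$ with $G(t_k-a)\ge cG(t_k)>0$. Take $\lambda=\lceil1/(2G(t_k))\rceil$, which tends to infinity with $k$. Since $J\ge0$,
$$\Pr[\omega>t_k]\ge(1-G(t_k))^{\lambda-1}\ge1/2.$$
By (1), $g(a)\ge\lambda G(t_k-a)/2\ge c/4$.

Take $\mathcal H$ diagonal, so that $\rho(r)\propto\exp(-\sum_ir_i^2/(2\Delta_i))$ and $(\mathcal C\mathcal H)_{ii}=\mathbb Er_i^2$. Let $r'$ be $r$ with its first and last coordinates exchanged. Then
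$$\mathbb E[r_1^2-r_n^2]=\frac12\int g(|r|^2)\,(r_1^2-r_n^2)(\rho(r)-\rho(r'))\,dr.$$
The product $(r_1^2-r_n^2)(\rho(r)-\rho(r'))$ is positive almost everywhere, and $g\ge c/4$ on $[0,a]$. So the integral is bounded below by a positive number independent of $k$. Since $\mathbb Er_n^2\le S\le\operatorname{tr}\mathcal H$, the ratio $(\mathcal C\mathcal H)_{11}/(\mathcal C\mathcal H)_{nn}$ stays away from $1$. ∎

**Together, the two propositions give the characterization.**

> **Theorem 1.** *The inverse relation holds for all $\mathcal H$ and $x^*$ if and only if the noise is light.*

For the usual laws that are not light, the limit can be identified at every sampling point.

**Proposition 3.** *Let $\beta\ge0$. Suppose that $G>0$ and that $G(t-a)/G(t)\to e^{-\beta a}$ as $t\to-\infty$, for every $a>0$. Then $\mathcal C\to(\mathbf I+2\beta\mathcal H)^{-1}$ as $\lambda\to\infty$.*

*Proof.* Fix $a,\epsilon>0$, and choose $t_0$ so that the ratio is within $\epsilon$ of its limit for $t\le t_0$. By (1),
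$$|g(a)-e^{-\beta a}g(0)|\le\epsilon g(0)+\lambda(1-F(t_0))^{\lambda-1}.$$
Since $g(0)\ge1$ and $F(t_0)>0$, we get $g(a)/g(0)\to e^{-\beta a}$. This ratio is at most $1$. By dominated convergence, the moments of $y$ tend to those of the Gaussian density proportional to $e^{-\beta J}\phi$. ∎

Gaussian noise is light. Laplace and logistic noise have $0<\beta<\infty$. Student's laws have $\beta=0$, and under them the limiting covariance is the identity.

## 4 The Exact Relation

From now on $\lambda$ is fixed. The noise enters the right-hand side of (2) only through $\nu$, and that side vanishes whenever $v$ is tangent to the level sets of $J$. Multiplying $\nabla J$ by an antisymmetric matrix produces such a field, and the field depends *linearly* on $J$. Score matching [10] uses integration by parts in a similar way to remove an unknown normalizing constant; here an unknown function is removed.

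Let $\mathcal Q$ be the space of polynomials $q(x)=x^TAx-\operatorname{tr}A+d^Tx$ with $A$ symmetric, normed by
$$\|q\|^2=\mathbb Eq(z)^2=2|A|^2+|d|^2.$$
Note that $\bar J$ is a unit vector of $\mathcal Q$, and that $\mathbb E|\nabla q(z)|^2\le2\|q\|^2$. Let $\mathcal P$ be the space of antisymmetric $n\times n$ matrices whose entries are polynomials of degree at most $2$, with $\|P\|^2=\mathbb E|P(z)|^2$. Define linear maps $D_x,T:\mathcal Q\to\mathcal P$ by
$$\langle D_xq,P\rangle=\delta(P\nabla q)(x),\qquad T=\mathbb E\,D_y.$$
In coordinates, $Tq=0$ is the system
$$\mathbb E\big[(y_ih-\partial_ih)\,\partial_jq-(y_jh-\partial_jh)\,\partial_iq\big]=0,\tag{4}$$
over all $i<j$ and all monomials $h$ of degree at most $2$, with every function evaluated at $y$. Its coefficients involve only moments of $y$ of order at most four.

**The true landscape solves the system.**

**Proposition 4.** *We have $T\bar J=0$. In particular,*
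$$\mathcal C\mathcal H-\mathcal H\mathcal C=\mathcal E\wedge\mathcal H(x^*-\mathcal E).\tag{5}$$

*Proof.* By (2),
$$\langle Tq,P\rangle=-\int\nabla J^TP\,\nabla q\;d\nu.\tag{6}$$
For $q=\bar J$ the integrand vanishes, because $P$ is antisymmetric.

If $P$ is constant, then $\operatorname{div}(P\nabla J)=2\operatorname{tr}(P\mathcal H)=0$, so $\mathbb E[y^TP\mathcal H(y-x^*)]=0$. As this holds for every antisymmetric $P$, the matrix
$$\mathbb E[y(y-x^*)^T]\,\mathcal H=(\mathcal C+\mathcal E(\mathcal E-x^*)^T)\,\mathcal H$$
is symmetric. This is (5). ∎

So the commutator has rank at most two, at every sampling point and under every noise law. For $x^*=0$ we have $\mathcal E=0$, and (5) recovers the commutation theorem of [19].

**To exclude other solutions, we compare gradients.**

**Proposition 5.** *If $q\in\mathcal Q$ is orthogonal to $\bar J$, then $\|\nabla\bar J\wedge\nabla q\|\ge\tau^2\|q\|$.*

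*Proof.* Scale so that $\sigma=1$, and let $P=\nabla J\wedge\nabla q$. Adding a multiple of $\bar J$ to $q$ leaves $P$ unchanged and does not decrease $\|q\|$. So it suffices to prove the bound when $\operatorname{tr}(\mathcal HA)=0$. Expand
$$P=4\,\mathcal Hx\wedge Ax+2(\mathcal Hx\wedge d+b\wedge Ax)+b\wedge d.$$
The centered quadratic part, the linear part and the mean of $P$ are orthogonal, so each has norm at most $\|P\|$.

Let $h_i,a_i$ be the columns of $\mathcal H,A$. The $(i,j)$ entry of $\mathcal Hz\wedge Az$ is $z^TM_{ij}z$, where $M_{ij}=h_ia_j^T-h_ja_i^T$. Its variance is $|M_{ij}|^2+\operatorname{tr}M_{ij}^2$. Summing over $i,j$ gives
$$\sum|M_{ij}|^2=2|\mathcal H|^2|A|^2-2\operatorname{tr}(\mathcal H^2A^2),\qquad\sum\operatorname{tr}M_{ij}^2=2\operatorname{tr}(\mathcal H^2A^2)-2(\operatorname{tr}\mathcal HA)^2.$$
The mixed traces cancel. Hence $\|P\|^2\ge32|\mathcal H|^2|A|^2$, and $|A|\le\|P\|/(5\tau)$.

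For the linear part, use $|u\wedge v|^2=2|u|^2|v|^2-2(u^Tv)^2$ and $|b|\le1$:
$$\mathbb E|\mathcal Hz\wedge d|^2=2|\mathcal H|^2|d|^2-2|\mathcal Hd|^2\ge2\tau^2|d|^2,\qquad\mathbb E|b\wedge Az|^2\le2|A|^2.$$
Thus $\|P\|\ge2\sqrt2(\tau|d|-|A|)$, which gives $|d|\le0.7\|P\|/\tau^2$. Altogether $2|A|^2+|d|^2\le\|P\|^2/\tau^4$. ∎

**Next, we show that the fourth moments are needed.**

**Proposition 6.** *Let $\lambda\ge2$, $x^*=0$ and $\Delta_1>\Delta_n$. There are a noise law $G$ and a positive definite $\mathcal H'$, not proportional to $\mathcal H$, with the following property. The winner for $\mathcal H$ under $G$ and the winner for $\mathcal H'$ under standard Gaussian noise have the same moments up to order three.*

*Proof.* Work with diagonal Hessians. By sign symmetry, the first and third moments vanish and $\mathcal C$ is diagonal. So we only need to match the vector $u=(1-\mathcal C_{ii})_{i\le n}$.

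Let $u^{(k)}$ be this vector for the noiseless best of $k$ offspring on $\mathcal H$, so that $u^{(1)}=0$. For $k=2$ we have $-g'=2f$. Applying (2) to $v=x_ie_i$ gives $u^{(2)}_i=4\Delta_i\int f_if$, where $f_i$ is the density of $J$ under the measure $x_i^2\phi(x)\,dx$. If $\varphi$ is the characteristic function of $f$, then that of $f_i$ is $\varphi(t)/(1-2\mathrm it\Delta_i)$. Plancherel's theorem gives
$$\frac{u_i^{(2)}}{\Delta_i}=\frac2\pi\int_{\mathbb R}\frac{|\varphi(t)|^2}{1+4t^2\Delta_i^2}\,dt.$$
Hence $u^{(2)}$ has positive entries and is not parallel to $(\Delta_1,\dots,\Delta_n)$.

Now let $\xi=0$ with probability $p$, and let $\xi$ be uniform on $[L,2L]$ otherwise. As $L\to\infty$, the winner becomes the best of the offspring with $\xi=0$, or a random offspring if there are none. By dominated convergence,
$$u\to\sum_{k=2}^\lambda\binom\lambda kp^k(1-p)^{\lambda-k}u^{(k)}=\binom\lambda2p^2u^{(2)}+O(p^3).$$
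So there is a sequence of noise laws along which $u\to0$ and $u/|u|\to u^{(2)}/|u^{(2)}|$.

Finally, let $\Psi(\Delta')$ be the vector $u$ for $J'(x)=\sum_i\Delta_i'x_i^2$ under standard Gaussian noise. It is defined for all $\Delta'\in\mathbb R^n$, and
$$\Psi_i(\Delta')=1-\lambda\,\mathbb E\big[z_{1,i}^2\,w(J'(z_1),\dots,J'(z_\lambda))\big],$$
where $w(t)=\Pr[t_1+\xi_1<t_k+\xi_k\text{ for all }k>1]$. The function $w$ is smooth with bounded derivatives. It satisfies $\sum_k\partial_kw=0$ and $\partial_1w(0)<0$. Therefore $\Psi$ is smooth, $\Psi(0)=0$, and its derivative at $0$ is $c\,\mathbf I$ with $c=-2\lambda\,\partial_1w(0)>0$.

By the inverse function theorem, every small $u$ equals $\Psi(\Delta')$ for some $\Delta'=u/c+o(|u|)$. Far along our sequence, this $\Delta'$ has positive entries and is not parallel to $(\Delta_1,\dots,\Delta_n)$. ∎

**We arrive at the main result.**

> **Theorem 2.** *For every $\lambda\ge2$, every noise law, and all $\mathcal H$ and $x^*$, the solutions $q\in\mathcal Q$ of (4) are exactly the multiples of $\bar J$. Hence the first four moments of the winner determine $x^*$, and determine $\mathcal H$ up to scale, without knowledge of $\lambda$ or of the noise. For every $\lambda\ge2$, this is false for the first three moments.*

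*Proof.* Substituting $P=\nabla J\wedge\nabla q\in\mathcal P$ into (6) gives
$$\langle Tq,P\rangle=-\frac12\int|P|^2\,d\nu.\tag{7}$$
Suppose that $Tq=0$ and $q\perp\bar J$. Since $\nu$ is non-zero and absolutely continuous, the polynomial $P$ vanishes on a set of positive measure, and so identically. Proposition 5 gives $q=0$. With Proposition 4, this proves $\ker T=\mathbb R\bar J$. A non-zero solution has $A$ proportional to $\mathcal H$ and has $x^*$ as its only critical point. The last claim is Proposition 6. ∎

## 5 Sampling Bounds

The system (4) has order $n^4$ equations, but order $n^2$ winners suffice to solve it approximately. We use a stochastic power iteration, in the spirit of Oja [16], for the operator
$$B=\mathbf I-\frac{T^*T}{216\lambda}\quad\text{on }\mathcal Q.$$

**We first bound the variance of one step.**

**Proposition 7.** *We have $\|T\|^2\le216\lambda$. Let $\hat T,\hat T'$ be the averages of $D_y$ over two independent batches of $N\ge n^2$ winners, and put $\hat B=\mathbf I-\hat T'^*\hat T/(216\lambda)$. Then $\mathbb E\hat B=B$, and there is $c_2\ge2$ such that for every $q\in\mathcal Q$,*
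$$\mathbb E\|(\hat B-B)q\|^2\le c_2\frac{n^2}N\|q\|^2.$$

*Proof.* By $g\le\lambda$, (G2) and (G1),
$$\mathbb E\langle D_yq,P\rangle^2\le4\lambda\,\mathbb E|P(z)\nabla q(z)|^2\le216\lambda\|q\|^2\|P\|^2.\tag{8}$$
This gives the bound on $\|T\|$.

The polynomials $x_i$, $(x_i^2-1)/\sqrt2$ and $x_ix_j$ ($i<j$) form an orthonormal basis of $\mathcal Q$ with at most $2n^2$ elements. Over this basis, $\sum\nabla q\,\nabla q^T=(1+|x|^2)\mathbf I+xx^T$. Summing the first inequality of (8) and using (G1),
$$\mathbb E\|D_y^*P\|^2\le4\lambda\,\mathbb E\big[(1+2|z|^2)|P(z)|^2\big]\le220\lambda n\|P\|^2.\tag{9}$$

An orthonormal basis of $\mathcal P$ consists of the matrices $h\,(e_i\wedge e_j)/\sqrt2$, where $i<j$ and $h$ ranges over the $\binom{n+2}2$ normalized Hermite polynomials of degree at most $2$. Summing over this basis instead,
$$\mathbb E\|D_yq\|^2\le2\lambda(n-1)\sum_h\mathbb E\big[h(z)^2|\nabla q(z)|^2\big]\le108\lambda n^3\|q\|^2.\tag{10}$$

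The errors $U=\hat T-T$ and $U'=\hat T'-T$ are independent and centered, and
$$(\hat T'^*\hat T-T^*T)q=U'^*Tq+T^*Uq+U'^*Uq.$$
All three terms have mean zero. Let $\|q\|=1$.

- By (9), $\mathbb E\|U'^*Tq\|^2=O(\lambda^2n/N)$.
- By (8), with $e$ ranging over the basis of $\mathcal Q$, $\mathbb E\|T^*Uq\|^2=\sum_e\mathbb E\langle Uq,Te\rangle^2=O(\lambda^2n^2/N)$.
- By (9) conditionally on $U$, and then by (10), $\mathbb E\|U'^*Uq\|^2=O(\lambda^2n^4/N^2)$.

Since $N\ge n^2$, each bound is $O(\lambda^2n^2/N)$ with an absolute constant. ∎

**Next, we bound the spectral gap.**

Let $q_*\in\mathcal Q$ have $A=\frac12(\mathbf I-\mathcal C-\mathcal E\mathcal E^T)$ and $d=-\mathcal E$. Then $\langle q_*,q\rangle=-\mathbb Eq(y)$ for all $q\in\mathcal Q$. Since $\mathbb Eq(y)^2\le\lambda\|q\|^2$,
$$\iota=\langle q_*,\bar J\rangle\le\|q_*\|\le\sqrt\lambda,\qquad\text{and so}\qquad\Gamma\ge\sqrt\lambda/\tau\ge2.\tag{11}$$

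**Proposition 8.** *The operator $B$ fixes $\bar J$. Its eigenvalues on $\bar J^\perp$ lie in $[0,1-\Gamma^{-c_3}]$, for some $c_3\ge1$.*

*Proof.* By Propositions 4 and 7, only the upper bound needs proof. Scale so that $\sigma=1$, and put $m=\nu(\mathbb R^n)$. Since $\bar J=\delta(\mathcal Hx+b)$, identity (2) gives $\iota=\int\nabla J^T(\mathcal Hx+b)\,d\nu$. By Cauchy–Schwarz and (G1),
$$\iota^2\le mK\,\mathbb E\big[|\nabla J(z)|^2|\mathcal Hz+b|^2\big]\le18mK.$$

Let $0\ne q\perp\bar J$ and $P=\nabla J\wedge\nabla q$. Put $t=(m/(2c_1K))^4$. By (G3), the set where $|P|^2\le t\|P\|^2$ has $\nu$-measure at most $Kc_1t^{1/4}=m/2$. So (7) gives $\|Tq\|\,\|P\|\ge mt\|P\|^2/4$. By Proposition 5, $K=\lambda^2/\tau$ and (11),
$$\frac{\|Tq\|}{\|q\|}\ge\frac{mt\tau^2}4\ge\frac{\iota^{10}\tau^{11}}{c_4\lambda^{18}}\ge\frac{\Gamma^{-27}}{c_4}.$$
The claim follows, since $\lambda\le\Gamma^2$ and $\Gamma\ge2$. ∎

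The estimator uses $\lambda$, the accuracy $\epsilon$, and $\Gamma$, which may be replaced throughout by any upper bound. It needs nothing else about the noise.

> **Algorithm 1: Learning the landscape from noisy winners**
>
> 1. Set $\eta=\Gamma^{-c_3}$ and $s=\epsilon/(1000\,\Gamma^2)$. Let $R$ be the least integer with $(1-\eta)^R\le s$.
> 2. For $0\le k\le R$, set $v_k=\eta s^2(1-\eta)^{k-R}$ and $N_k=\lceil c_2n^2/v_k\rceil$.
> 3. Compute $q_0$ by the formula for $q_*$, with $\mathbb Ey$ and $\mathbb Eyy^T$ replaced by averages over $N_0$ winners.
> 4. For $k=1,\dots,R$, form $\hat B$ from two fresh batches of $N_k$ winners, and set $q_k=\hat Bq_{k-1}$.
> 5. Output $\hat J=q_R/\|q_R\|$.

**The sampling bound follows.**

> **Theorem 3.**
>
> *(i) For every $\lambda\ge2$, every noise law, all $\mathcal H$ and $x^*$, and $0<\epsilon<1$, Algorithm 1 uses at most $\Gamma^{c_5}n^2/\epsilon^2$ winners and achieves $\|\hat J-\bar J\|\le\epsilon$ with probability at least $0.9$.*
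>
> *(ii) For $n\ge c_6$ and $\epsilon\le1/c_6$, there is a family of landscapes with $\lambda=2$, standard Gaussian noise and $\Gamma\le c_7$ on which this guarantee requires at least $n^2/(c_8\epsilon^2)$ iterations of the model. This holds even for a learner that sees all offspring and their noisy values.*

*Proof.* (i) Since $\eta\le1/2$, we have $(1-\eta)^R\ge s/2$. Summing geometric series,
$$\sum_kv_k\le2s,\qquad\sum_k(1-\eta)^{2(R-k)}v_k\le s^2,\qquad\sum_k\frac1{v_k}\le\frac1{\eta^2s^2}.$$
The first bound shows that $N_k\ge n^2$. The third shows that at most $4c_2n^2/(\eta s)^2$ winners are used, as required.

Write $q_0=q_*+Z_0$ and $q_k=Bq_{k-1}+Z_k$. Each $Z_k$ has mean zero given the earlier batches. We have $\mathbb E\|Z_0\|^2\le\lambda\dim\mathcal Q/N_0\le\lambda v_0$, and Proposition 7 gives $\mathbb E\|Z_k\|^2\le v_k\,\mathbb E\|q_{k-1}\|^2$ for $k\ge1$. As $\|B\|\le1$, induction yields
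$$\mathbb E\|q_k\|^2\le\lambda\prod_{j\le k}(1+v_j)\le2\lambda,\qquad\text{so}\qquad\mathbb E\|Z_k\|^2\le2\lambda v_k.$$

Now $q_R=B^Rq_*+\sum_kB^{R-k}Z_k$, and the terms of the sum are centered and uncorrelated. Write $q_R=a\bar J+q^\perp$ with $q^\perp\perp\bar J$. Proposition 8 and (11) give
$$\mathbb Ea=\iota,\qquad\operatorname{Var}a\le4\lambda s,\qquad\mathbb E\|q^\perp\|^2\le3\lambda s^2.$$
Since $\lambda/\iota^2\le\Gamma^2$, the inequalities of Chebyshev and Markov give
$$\Pr[a<\iota/2]+\Pr[\|q^\perp\|>\epsilon\iota/2]\le16\Gamma^2s+12\Gamma^2s^2/\epsilon^2<0.1.$$
Outside these events, the angle between $q_R$ and $\bar J$ is at most $\arctan\epsilon$, so $\|\hat J-\bar J\|\le\epsilon$.

(ii) Consider symmetric matrices $W$ with zero diagonal and $\pm1$ entries elsewhere. At least half of them have operator norm $O(\sqrt n)$ [21, §4.4]. By Hoeffding's inequality, a greedy choice among these yields $e^{\Omega(n^2)}$ matrices, any two of which differ in at least a quarter of the off-diagonal entries. For such a pair, $n^2/2\le|W-W'|^2\le4n^2$. Put
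$$x^*=0,\qquad\mathcal H_W=\frac{\mathbf I}{\sqrt n}+\frac{8\epsilon}nW.$$
For small $\epsilon$, all eigenvalues lie between $1/(2\sqrt n)$ and $3/(2\sqrt n)$, and the matrices share a Frobenius norm in $[1,\sqrt2]$. So $\tau=\Omega(1)$, and the normalized objectives are at least $4\epsilon$ apart.

With $V=J(z_1)-J(z_2)$,
$$\sigma\iota=\tfrac12\mathbb E[V\operatorname{sign}(V+\xi_1-\xi_2)]=\tfrac12\mathbb E[V\operatorname{erf}(V/2)].$$
Here $4\le\mathbb EV^2\le8$, and $\mathbb EV^4=O(1)$ by (G1). The Paley–Zygmund inequality gives $\iota=\Omega(1)$, so $\Gamma=O(1)$.

For one offspring together with its noisy value, the Kullback–Leibler divergence between two members of the family is
$$\tfrac12\mathbb E(J_W(z)-J_{W'}(z))^2=|\mathcal H_W-\mathcal H_{W'}|^2\le256\epsilon^2.$$
A learner with the stated guarantee identifies $W$ with probability at least $0.9$. By Fano's inequality, it needs $\Omega(n^2/\epsilon^2)$ offspring. ∎

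Algorithm 1 runs in time polynomial in $n$, $\Gamma$ and $1/\epsilon$. The quadratic part of its output estimates $\mathcal H/\sigma$ with relative Frobenius error at most $\epsilon/\tau$. No bound on the condition number is assumed: $\tau$ is small only when the linear term or a single eigenvalue carries almost all the variance of $J$.

## 6 Discussion

Under noise, a larger population reveals the inverse Hessian through the covariance only if the lower tail of the noise is light. The exact relation needs neither a tail condition nor a large population. Winners of noisy pairwise contests already determine the landscape. For bounded $\Gamma$, discarding the losers, the measured values and all knowledge of the noise changes the worst-case sample size by only a constant factor.

The recovery results used only the properties of $g$ listed after (1). For $\mu<\lambda$, a uniformly chosen survivor of $(\mu,\lambda)$-selection has density $g(J)\phi$ with
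$$g(t)=\frac\lambda\mu\,\mathbb E\,\Pr\big[\operatorname{Bin}(\lambda-1,F(t+\xi))<\mu\,\big|\,\xi\big],$$
and this function has the same properties. So identity (5), the four-moment recovery of Theorem 2, and Theorem 3(i) also hold for truncation selection, with one survivor recorded per iteration.

### Future Work: Three Moments Away from the Optimum

Proposition 6 places the parent at the optimum, where all odd moments vanish. Elsewhere, the equations of (4) with $\deg h\le1$ involve only three moments, and for large $n$ they far outnumber the unknowns. We conjecture that they determine $\bar J$ for almost every $(\mathcal H,x^*)$ when $n\ge3$. Our argument does not prove this, because the test matrix in (7) is quadratic. The correct dependence of the sample size on $\iota$, $\tau$ and $\lambda$ is also open.

## Appendix A. The Density Bound

Polar coordinates for $\mathcal H^{1/2}(z-x^*)$ show that $J(z)$ has a density $f$, positive on $(0,\infty)$. We verify that $f\le1/\Lambda$, where $\Lambda=\sigma\tau=(\Delta_2^2+\dots+\Delta_n^2)^{1/2}$. In the eigenbasis, $J(z)=\sum_i\Delta_i(z_i-x_i^*)^2$ is a sum of independent terms.

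Suppose that $\Delta_2\ge\Lambda/2$. The sum of the first two terms lies in $[t,t+a]$ on a planar region of area at most $\pi a/\sqrt{\Delta_1\Delta_2}$. The planar Gaussian density is at most $1/(2\pi)$, so this sum has density at most $1/(2\Delta_2)\le1/\Lambda$. Adding independent terms preserves the bound.

Otherwise, the numbers $\theta_i=4\Delta_i^2/\Lambda^2$, for $i\ge2$, lie in $[0,1]$ and sum to $4$. Since $1+\theta u\ge(1+u)^\theta$ for $\theta\in[0,1]$ and $u\ge0$, the characteristic function of $J(z)$ satisfies
$$|\varphi(t)|\le\prod_{i\ge2}(1+4t^2\Delta_i^2)^{-1/4}\le(1+t^2\Lambda^2)^{-1}.$$
Fourier inversion gives $f\le1/(2\Lambda)$.
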